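# Distance-Based Formation Control with Prescribed Performance for Bulk Formations: A Sharp Logarithmic Limit on the Funnel Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance control of rigid formations requires sufficiently narrow funnels. We determine how narrow for bulk formations, in which $m$ agents fill a convex body of bounded eccentricity in $\mathbb R^n$, $n\ge2$, at roughly uniform density. The agents have unknown nonlinear dynamics of relative degree at least two and follow a virtual leader. The relative funnel widths of different edges are assumed to be comparable. If the graph is uniformly locally rigid and the relative width is at most $c/\log m$, a distributed model-free controller meets the funnels from every locally unfolded initial position inside them. The graph may be redundant and may change according to a smooth schedule. All pairwise distances inherit the prescribed decay, so no two agents collide. The order $1/\log m$ is optimal for every sufficiently large bulk formation whose graph links all agents within a fixed, sufficiently large range. For each such formation there are funnels of relative width $C/\log m$, differing between edges by at most a fixed factor, and an open set of initial positions inside them from which no continuous motion meets the funnels.

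## 1. Introduction

Multi-agent systems are attractive largely because a rule based on local information can be deployed in teams of any size. Formation control is a basic instance: the agents are to attain a geometric shape while each of them observes only a few others [14].

In distance-based formation control, the shape is specified by desired distances along the edges of a graph. Gradient laws converge globally on trees [7], but a tree does not determine a shape. For infinitesimally rigid frameworks the shape is locally determined, and gradient laws converge locally [11].

Funnel control [8] and prescribed performance control [2] make the transient part of the specification. Each error must stay within a given time-varying bound, for every initial error inside that bound. For minimally and infinitesimally rigid formations, this was achieved for single integrators in [12]. Schaa, Charitidou, Dimarogonas and Berger [16] recently treated unknown nonlinear agents of arbitrary relative degree with a virtual leader, on trees and on minimally and infinitesimally rigid frameworks. They name time-varying topologies and collision avoidance as open directions. Barrier methods for these two requirements in other problem settings are developed in [6, 17].

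The rigid results rest on a smallness assumption whose dependence on the team size is not quantified. In [12], the sum of all funnel widths must be below an unspecified constant. In [16], each width is tied to a neighborhood of the target on which the rigidity matrix has full row rank. For a large team this leaves the main question open, since a dilation by one percent already moves the outer agents by many inter-agent spacings. Full row rank also fails for the usual sensing graphs of large teams, such as the triangular lattice. Scaling laws are known for the coherence and stability margin of linear formations [1, 9], and string stability of funnel-controlled platoons is studied in [3]. To our knowledge, no such law is known for the admissible funnel width in distance-based control.

In this work we establish such a law for formations that fill a convex body. Widths are relative to the desired distances and are comparable between edges.

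1. On every uniformly locally rigid graph, the controller of [16] enforces all funnels of width at most $c/\log m$, provided the initial position has no local folds (Theorem 3.3). With edge weights added, it also handles smoothly scheduled changes of topology. All pairwise errors decay at the prescribed rate, which gives collision avoidance for all pairs.
2. If the graph contains all pairs within a sufficiently large fixed range, then for every large formation of this class some funnels of width $C/\log m$ cannot be enforced by any controller (Theorem 3.5). The widths in these funnels differ between edges by at most a fixed factor. The obstruction is kinematic, so it also applies to centralized controllers with unbounded inputs and a complete graph.

The positive result starts from John's theorem on maps with small strain [10]. The new ingredient is a velocity field that reduces all pairwise errors at once, with a quadratic remainder that grows only by a constant per length scale. The negative result uses the fact that small bends on many scales accumulate length quadratically, which is familiar from Nash's corrugations [13]. We extend a von Koch curve to the plane by a formula of Beurling–Ahlfors type, as is done for chord-arc curves in [18]. We then transfer the resulting stressed framework to an arbitrary formation, using product stresses in the spirit of Bolker and Roth [4] and the rigidity argument of Roth and Whiteley [15].

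Section 2 introduces the formations and states the problem. Section 3 contains the two bounds, Section 4 gives examples, and Section 5 concludes.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, $B(y,s)$ is a closed ball, and $\nabla f$ is a gradient or Jacobian. Isometries may reverse orientation. The agents are indexed by $\mathcal V=\{0,\dots,m\}$, and $\mathcal P$ is the set of unordered pairs $ij$ of distinct indices. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the dimension $n$ and on the parameter $K$ of Definition 2.1.

## 2. Preliminaries and Problem Formulation

### 2.1. Bulk Formations

**Definition 2.1.** Let $n\ge2$ and $K\ge1$. A configuration $p=(p_i)_{i\in\mathcal V}$ in $\mathbb R^n$ is a *$K$-bulk formation* if there are $D\ge4$ and a compact convex set $\Omega$ containing all $p_i$ such that, after a translation,

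1) $B(0,D)\subseteq\Omega\subseteq B(0,KD)$,
2) every point of $\Omega$ is within distance $1$ of some $p_i$,
3) $d_{ij}:=\|p_i-p_j\|\ge1/K$ for all $ij\in\mathcal P$.

No periodicity or genericity is assumed. Comparing volumes gives $D^n\le m+1\le(2K^2D+1)^n$, and hence
$$\log D\le\log m\le C\log D. \tag{2.1}$$

Define the scales $s_k=32K\cdot2^k$, and let $N\ge0$ be the least index with $s_N>2KD$. Then $s_N\le8KD$ and $N+1\le C\log m$.

For $0\le k\le N$, choose a maximal $s_k$-separated set $Y_k\subset\Omega$. Normalized bump functions give a smooth partition of unity $(\chi_{k,y})_{y\in Y_k}$ on $\Omega$ with
$$\operatorname{supp}\chi_{k,y}\subseteq B(y,2s_k),\qquad \|\nabla\chi_{k,y}\|\le C/s_k. \tag{2.2}$$
For each $k$, at most $C$ of these functions are nonzero at any point. The set $Y_N$ is a single point.

**Lemma 2.2.** *Let $y\in\Omega$ and $s_0\le s\le8KD$. Then $\Omega\cap B(y,s)$ contains a ball of radius $s/(8K)$. Moreover, every affine map $z\mapsto Mz+b$ into a Euclidean space satisfies*
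$$\|M\|\le\frac{16K}{s}\max_{p_i\in B(y,s)}\|Mp_i+b\|.$$

*Proof.* The homothety with center $y$ and ratio $s/(8KD)$ maps $B(0,D)$ onto a ball $B(y',\varrho)\subseteq\Omega\cap B(y,s)$ with $\varrho=s/(8K)\ge4$. Choose a unit vector $e$ with $\|Me\|=\|M\|$, and choose two points of $p$ within distance $1$ of $y'\pm(\varrho-1)e$. Their images differ by at least $2(\varrho-2)\|M\|\ge\varrho\|M\|$. ∎

### 2.2. Locally Rigid Frameworks

For a configuration $x$ and an edge set $\mathcal E\subseteq\mathcal P$, put
$$\varepsilon_{\mathcal E}(x)=\max_{ij\in\mathcal E}\frac{\big|\|x_i-x_j\|-d_{ij}\big|}{d_{ij}}.$$
Let $\mathcal E_R=\{ij\in\mathcal P: d_{ij}\le R\}$ be the graph of sensing range $R$. Set $R_1=6s_0$ and $\varepsilon_{\rm loc}=\varepsilon_{\mathcal E_{R_1}}$.

**Definition 2.3.** Let $\kappa\ge1$. A configuration $x$ is *locally unfolded* if $\varepsilon_{\rm loc}(x)\le1/\kappa$. An edge set $\mathcal E$ is *$\kappa$-locally rigid* if every locally unfolded $x$ satisfies $\varepsilon_{\rm loc}(x)\le\kappa\,\varepsilon_{\mathcal E}(x)$.

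Thus the edges need only control distances within a fixed range. Every $\mathcal E\supseteq\mathcal E_{R_1}$ has this property, and so do uniformly nondegenerate triangulations (Example 4.1). We pass from short to long distances with the following result of John [10].

**Lemma 2.4.** *For every $n$ and $K'$ there are $\varepsilon_J,C_J>0$ with the following property. Let $U\subset\mathbb R^n$ be open and convex, have diameter at most $2s$, and contain a ball of radius $s/K'$. Let $f\in C^1(U,\mathbb R^n)$, and suppose that all singular values of $\nabla f$ lie in $[1-\varepsilon,1+\varepsilon]$, where $\varepsilon\le\varepsilon_J$. Then there is an isometry $I$ with $\|f-I\|\le C_J\varepsilon s$ on $U$.*

An *equilibrium stress* of $x$ is a family $(\omega_{ij})_{ij\in\mathcal P}$ with $\sum_j\omega_{ij}(x_i-x_j)=0$ for all $i$. Equivalently, $\sum_{ij}\omega_{ij}\langle x_i-x_j,v_i-v_j\rangle=0$ for all $v$.

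A velocity field is *trivial* if $v_i=Mx_i+b$ with $M$ skew-symmetric. We use two standard facts about affinely spanning point sets. A field that preserves all pairwise distances to first order is trivial, and a trivial field determines $M$ and $b$.

### 2.3. Problem Formulation

The target $p$ is a $K$-bulk formation. Agent $0$ is a virtual leader whose trajectory $x_0\in C^r(\mathbb R_{\ge0},\mathbb R^n)$ is bounded together with its derivatives. As in [16], the other agents obey
$$x_i^{(r)}(t)=f_i\big(\nu_i(t),x_i(t),\dots,x_i^{(r-1)}(t)\big)+u_i(t),\qquad i=1,\dots,m. \tag{2.3}$$
Here $r\ge2$, the functions $f_i\in C^1$ are unknown, and $\nu_i\in L^\infty$ are unknown disturbances.

A *specification of width $\zeta\in(0,1)$ and ratio $\kappa\ge1$* consists of

- numbers $\zeta_{\min,ij},\zeta_{\max,ij}\in[\zeta/\kappa,\zeta]$ for $ij\in\mathcal P$, and
- a function $\varphi\in C^{r-1}(\mathbb R_{\ge0},(0,1])$ with $\varphi(0)=1$, $\inf\varphi>0$ and bounded derivatives.

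The funnel of an edge $ij$ is
$$-\varphi(t)\zeta_{\min,ij}<\frac{\|x_i(t)-x_j(t)\|-d_{ij}}{d_{ij}}<\varphi(t)\zeta_{\max,ij}. \tag{2.4}$$
It is equivalent to $-\underline\eta_{ij}<\eta_{ij}<\overline\eta_{ij}$, where $\eta_{ij}=\|x_i-x_j\|^2-d_{ij}^2$ and
$$\underline\eta_{ij}=d_{ij}^2\big(1-(1-\varphi\zeta_{\min,ij})^2\big),\qquad \overline\eta_{ij}=d_{ij}^2\big((1+\varphi\zeta_{\max,ij})^2-1\big).$$
Observe that
$$\min\{\underline\eta_{ij}(t),\overline\eta_{ij}(t)\}\ge\zeta\varphi(t)d_{ij}^2/\kappa. \tag{2.5}$$

The topology is described by a *schedule* of weights $\sigma_{ij}\in C^{r-1}(\mathbb R_{\ge0},[0,1])$ with bounded derivatives. Agents $i$ and $j$ exchange no information on intervals where $\sigma_{ij}=0$. The set of *established edges* is $\mathcal E(t)=\{ij:\sigma_{ij}(t)=1\}$. Intermediate values describe a link that is being added or removed. A fixed graph corresponds to constant weights in $\{0,1\}$.

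The control objective is
$$-\underline\eta_{ij}(t)<\sigma_{ij}(t)\,\eta_{ij}(t)<\overline\eta_{ij}(t)\qquad\text{for all }ij\in\mathcal P,\ t\ge0. \tag{2.6}$$
This is (2.4) for established edges, and it imposes nothing on absent ones. An initial position is *admissible* if it satisfies (2.6) at $t=0$.

## 3. Main Results

### 3.1. Simultaneous Reduction of All Distance Errors

**Lemma 3.1.** *There is $\varepsilon_1=\varepsilon_1(n,K)>0$ such that the following holds whenever $\varepsilon_{\rm loc}(x)\le\varepsilon\le\varepsilon_1$. For all $y\in\Omega$ and $s\ge1$ there is an isometry $J$ with*
$$\|J(x_i)-p_i\|\le C\varepsilon s\qquad\text{for all }p_i\in B(y,s). \tag{3.1}$$
*In particular, $\varepsilon_{\mathcal P}(x)\le C\varepsilon\le1/2$.*

*Proof.* *Step 1:* We construct isometries at the scale $s_0$. Fix $y\in Y_0$. By Lemma 2.2, for every hyperplane some $p_i\in B(y,s_0)$ has distance at least $2$ from it. We can therefore successively choose points $p_{i_0},\dots,p_{i_n}$ in this ball such that the matrix $P$ with columns $p_{i_l}-p_{i_0}$ satisfies $\|P^{-1}\|\le C$. Let $X$ have the columns $x_{i_l}-x_{i_0}$, and put $M=XP^{-1}$.

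All pairs in $B(y,3s_0)$ belong to $\mathcal E_{R_1}$. By polarization,
$$M^\top M=I_n+O(\varepsilon),\qquad M^\top(x_i-x_{i_0})=p_i-p_{i_0}+O(\varepsilon)\quad\text{for }p_i\in B(y,3s_0).$$
Replacing $M$ by its orthogonal polar factor gives an isometry $I_y$ with $\|I_y(p_i)-x_i\|\le C\varepsilon$ for all $p_i\in B(y,3s_0)$.

*Step 2:* We glue these isometries. Put $f=\sum_y\chi_{0,y}I_y$, so that $\|f(p_i)-x_i\|\le C\varepsilon$ for all $i$.

Let $z\in\Omega$ lie in the supports of $\chi_{0,y}$ and $\chi_{0,y'}$. Then $I_y$ and $I_{y'}$ differ by $O(\varepsilon)$ at all $p_i\in B(z,s_0)$. By Lemma 2.2, their linear parts and their values at $z$ differ by $O(\varepsilon)$. Hence
$$\nabla f(z)=\sum_y\chi_{0,y}(z)\nabla I_y+\sum_y\big(I_y(z)-I_{y'}(z)\big)\nabla\chi_{0,y}(z)^\top=\nabla I_{y'}+O(\varepsilon).$$

*Step 3:* We conclude. It suffices to consider $s_0\le s\le8KD$. Apply Lemma 2.4 to $f$ on the interior of $\Omega\cap B(y,s)$, and take $J=I^{-1}$. This gives (3.1). The last assertion follows with $y=p_i$ and $s=\max\{1,d_{ij}\}\le Kd_{ij}$. ∎

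The next proposition replaces the lower bound on the singular values of the rigidity matrix that is used in [12, 16].

**Proposition 3.2.** *If $\varepsilon_{\rm loc}(x)\le\varepsilon\le\varepsilon_1$, then there is $v=(v_i)_{i\in\mathcal V}$ with $v_0=0$ and $\|v_i\|\le C\varepsilon D$ such that, for all $ij\in\mathcal P$,*
$$2\langle x_i-x_j,v_i-v_j\rangle=-\eta_{ij}+\Delta_{ij},\qquad |\Delta_{ij}|\le C\varepsilon^2d_{ij}^2\log m. \tag{3.2}$$

*Proof.* *Step 1:* We compare rotations across scales. For $y\in\Omega$ and $s\ge s_0$, let $J_{y,s}$ be an isometry from Lemma 3.1 for the ball $B(y,3s)$, and let $Q_{y,s}$ be its linear part. If $s_0\le s\le s'\le8KD$ and $\|y-y'\|\le3s'$, then
$$\|Q_{y,s}-Q_{y',s'}\|\le C\varepsilon\big(1+\log(s'/s)\big). \tag{3.3}$$
For $s'\le2s$, take an isometry $J$ for $B(y,4s')$ and apply Lemma 2.2 to $J_{y,s}^{-1}-J^{-1}$ and to $J_{y',s'}^{-1}-J^{-1}$. The general case follows by inserting $Q_{y,2s},Q_{y,4s},\dots$.

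*Step 2:* We define $v$. Put $q_i^{-1}=p_i$ and, for $0\le k\le N$,
$$q_i^k=\sum_{y\in Y_k}\chi_{k,y}(p_i)J_{y,s_k}(x_i),\qquad P_i^k=\sum_{y\in Y_k}\chi_{k,y}(p_i)Q_{y,s_k},\qquad h_i^k=q_i^{k-1}-q_i^k.$$
By (3.1),
$$\|q_i^k-p_i\|\le C\varepsilon s_k,\qquad\|h_i^k\|\le C\varepsilon s_k. \tag{3.4}$$
Define
$$v_i=\sum_{k=0}^N(P_i^k)^\top h_i^k.$$
Then $\|v_i\|\le C\varepsilon D$. Subtracting $v_0$ from every $v_i$ at the end does not affect (3.2).

Fix $ij\in\mathcal P$ and write
$$d=d_{ij},\qquad a=x_i-x_j,\qquad b_k=q_i^k-q_j^k,\qquad \bar b_k=\tfrac12(b_{k-1}+b_k).$$
By Lemma 3.1, $\|a\|\le2d$. Since $Y_N$ is a single point, $q^N$ is congruent to $x$. Therefore
$$-\eta_{ij}=\|b_{-1}\|^2-\|b_N\|^2=2\sum_{k=0}^N\langle\bar b_k,h_i^k-h_j^k\rangle.$$
It follows that $\Delta_{ij}=2\sum_{k=0}^NE_k$, where
$$E_k=\langle P_i^ka-\bar b_k,h_i^k\rangle-\langle P_j^ka-\bar b_k,h_j^k\rangle. \tag{3.5}$$

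*Step 3:* We show that $|E_k|\le C\varepsilon^2d^2$ if $s_k\ge2d$. Let $Q=Q_{p_i,s_k}$. For $l\in\{k-1,k\}$ with $l\ge0$,
$$b_l-Qa=\sum_y\chi_{l,y}(p_i)(Q_{y,s_l}-Q)a+\sum_y\big(\chi_{l,y}(p_i)-\chi_{l,y}(p_j)\big)\big(J_{y,s_l}(x_j)-p_j\big).$$
Since $d\le s_l$, every contributing $y$ is within $3s_l$ of both $p_i$ and $p_j$. Thus (2.2), (3.1) and (3.3) give $\|b_l-Qa\|\le C\varepsilon d$. If $k=0$, the same bound holds for $l=-1$, by (3.1) and $d\ge1/K$.

In the same way, $P_i^k=Q+O(\varepsilon)$ and
$$P_i^k-P_j^k=\sum_y\big(\chi_{k,y}(p_i)-\chi_{k,y}(p_j)\big)(Q_{y,s_k}-Q)=O(\varepsilon d/s_k).$$
Rearranging (3.5) and using (3.4), we obtain
$$E_k=\langle P_i^ka-\bar b_k,\,b_{k-1}-b_k\rangle+\langle(P_i^k-P_j^k)a,\,h_j^k\rangle=O(\varepsilon^2d^2).$$

*Step 4:* We treat the scales $s_k<2d$. Let $Q=Q_{p_i,2d}$. By (3.1) and (3.4), both $Qa$ and $\bar b_k$ equal $p_i-p_j+O(\varepsilon d)$. By (3.3), both $P_i^k$ and $P_j^k$ are within $C\varepsilon(1+\log(2d/s_k))$ of $Q$. Hence (3.4) and (3.5) give
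$$|E_k|\le C\varepsilon^2d\,s_k\big(1+\log(2d/s_k)\big).$$
The scales are dyadic, so these terms sum to $O(\varepsilon^2d^2)$. Step 3 contributes at most $N+1\le C\log m$ terms, and (3.2) follows. ∎

### 3.2. Funnels That Can Be Enforced

Define
$$g_{ij}=(\sigma_{ij}\eta_{ij}+\underline\eta_{ij})(\overline\eta_{ij}-\sigma_{ij}\eta_{ij}),\qquad w_{ij}=2\sigma_{ij}\eta_{ij}+\underline\eta_{ij}-\overline\eta_{ij}.$$
Condition (2.6) says that all $g_{ij}$ are positive. For $i=1,\dots,m$, introduce the reference velocity and the error variables
$$\xi_i^\star=-\sum_{j\ne i}\sigma_{ij}g_{ij}^{-3}w_{ij}(x_i-x_j),\qquad e_{i,1}=\dot x_i-\xi_i^\star,\qquad e_{i,l+1}=\dot e_{i,l}+k_{i,l}e_{i,l}, \tag{3.6}$$
where $k_{i,l}>0$ and $1\le l\le r-2$. The control law is
$$u_i=-\frac{e_{i,r-1}}{\theta_i^2-\|e_{i,r-1}\|^2},\qquad\theta_i>0. \tag{3.7}$$

For a fixed graph, this is exactly the controller of [16]. Agent $i$ uses $\dot x_i,\dots,x_i^{(r-1)}$ and the relative positions of its linked neighbors, with their derivatives up to order $r-2$.

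**Theorem 3.3.** *For all $n\ge2$ and $K,\kappa\ge1$ there are $c_*,C_*>0$, depending only on $n,K,\kappa$, with the following property. Consider a system (2.3), a $K$-bulk formation, a schedule for which $\mathcal E(t)$ is $\kappa$-locally rigid for all $t\ge0$, and a specification of ratio $\kappa$ and width*
$$\zeta\le\frac{c_*}{\log m}.$$
*Assume that*

1) *$x(0)$ is admissible,*
2) *$x(0)$ is locally unfolded,*
3) *$\|e_{i,r-1}(0)\|<\theta_i$ for $i=1,\dots,m$.*

*Then the closed loop (2.3), (3.7) has a unique global solution, and*

a) *$x,\dots,x^{(r-1)}$ and all inputs $u_i$ are bounded,*

b) *the objective (2.6) holds,*

c) *for all pairs $ij\in\mathcal P$, linked or not, and all $t\ge0$,*
$$\big|\|x_i(t)-x_j(t)\|-d_{ij}\big|\le C_*\zeta\varphi(t)d_{ij}\le d_{ij}/2.$$

Condition 2) follows from 1) if $\mathcal E(0)\supseteq\mathcal E_{R_1}$. Each agent can satisfy 3) by choosing $\theta_i$ from its initial measurements. The bounds in a) may depend on $m$.

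*Proof.* Steps 1, 2 and 5 follow the scheme of [16]. In this proof, $M$ denotes constants that may depend on all the data but not on $t$.

*Step 1:* We show existence of a maximal solution. On the set where all $g_{ij}>0$, the variable $e_{i,r-1}$ is a $C^1$ function of $(t,x,\dots,x^{(r-1)})$. Let $\mathcal D$ be the relatively open subset on which, in addition, $\|e_{i,r-1}\|<\theta_i$ for all $i$.

On $\mathcal D$, the closed-loop vector field is measurable in $t$, locally bounded and locally Lipschitz in the state. By [19, §10], there is a unique maximal solution on an interval $[0,\tau)$, and the closure of its graph is not a compact subset of $\mathcal D$.

*Step 2:* We bound the error variables. We have $\|e_{i,r-1}\|<\theta_i$ and $\dot e_{i,l}=-k_{i,l}e_{i,l}+e_{i,l+1}$. Hence all $e_{i,l}$ are bounded, by downward induction on $l$. The derivatives $e_{i,1}^{(l)}$ with $l\le r-2$ are linear combinations of these variables, so they are bounded too.

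*Step 3:* We prove c) on $[0,\tau)$. Choose $c_*$ so small that $\kappa\zeta\le\min\{1/(2\kappa),\varepsilon_1\}$. Whenever $\varepsilon_{\rm loc}(x(t))\le1/\kappa$, local rigidity and (2.4) give
$$\varepsilon_{\rm loc}(x(t))\le\kappa\zeta\varphi(t)\le1/(2\kappa). \tag{3.8}$$
By 2) and continuity, (3.8) therefore holds on all of $[0,\tau)$. Lemma 3.1 now yields c). Since the leader's trajectory is bounded, so is $x$.

*Step 4:* We show that all $g_{ij}$ stay away from zero. Put
$$W=\tfrac14\sum_{ij\in\mathcal P}g_{ij}^{-2},\qquad\Lambda=\sum_{ij\in\mathcal P}g_{ij}^{-3}.$$
Then $\xi_i^\star=-\nabla_{x_i}W$. By Step 3, we have $|\partial_tW|+\|\nabla_xW\|\le M\Lambda$. Moreover, $\dot x_i=\xi_i^\star+e_{i,1}$, and both $e_{i,1}$ and $\dot x_0$ are bounded. Thus
$$\dot W\le-\|\xi^\star\|^2+M\Lambda. \tag{3.9}$$

Fix $t$, and take $v$ from Proposition 3.2 with $\varepsilon=\kappa\zeta\varphi(t)$. For sufficiently small $c_*$, (2.5) gives
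$$|\Delta_{ij}|\le C\kappa^2c_*\,\zeta\varphi(t)d_{ij}^2\le\tfrac12\min\{\underline\eta_{ij},\overline\eta_{ij}\}. \tag{3.10}$$
This is the only place where the logarithm is needed.

The function $z\mapsto(z+\underline\eta_{ij})(\overline\eta_{ij}-z)$ is concave. At $z=\sigma_{ij}\eta_{ij}$ it has value $g_{ij}$ and slope $-w_{ij}$. At $z=\sigma_{ij}\Delta_{ij}$ its value is at least $\frac14\underline\eta_{ij}\overline\eta_{ij}$, by (3.10). By (2.5) and $\inf\varphi>0$, this is at least a constant $\gamma>0$ independent of $t$ and $ij$. Hence
$$w_{ij}\sigma_{ij}(\eta_{ij}-\Delta_{ij})\ge\gamma-g_{ij}.$$
Using $v_0=0$ and (3.2), we obtain
$$\langle\xi^\star,v\rangle=\tfrac12\sum_{ij}g_{ij}^{-3}w_{ij}\sigma_{ij}(\eta_{ij}-\Delta_{ij})\ge\tfrac12\sum_{ij}\big(\gamma g_{ij}^{-3}-g_{ij}^{-2}\big)\ge\tfrac\gamma4\Lambda-M.$$

Since $\|v\|\le M$, the norm $\|\xi^\star\|$ grows at least linearly with $\Lambda$, uniformly in $t$. By (3.9), $\dot W<0$ whenever $\Lambda$ is sufficiently large, and hence whenever $W$ is sufficiently large. Therefore $W$ is bounded on $[0,\tau)$.

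*Step 5:* We bound the remaining signals. Suppose that $x,\dots,x^{(l)}$ are bounded, where $l\le r-1$. Then $(\xi^\star)^{(l)}$ is bounded, by Step 4 and the bounds on the derivatives of $\varphi$ and $\sigma_{ij}$. If $l\le r-2$, it follows that $x_i^{(l+1)}=(\xi_i^\star)^{(l)}+e_{i,1}^{(l)}$ is bounded. By induction, $x,\dots,x^{(r-1)}$ and $(\xi^\star)^{(r-1)}$ are bounded, and so is each $f_i$ along the solution.

Consequently, $\dot e_{i,r-1}-u_i$ is essentially bounded, and almost everywhere
$$\tfrac12\tfrac{\rm d}{{\rm d}t}\|e_{i,r-1}\|^2\le M\theta_i-\frac{\|e_{i,r-1}\|^2}{\theta_i^2-\|e_{i,r-1}\|^2}.$$
The right-hand side is negative when $\|e_{i,r-1}\|$ is close to $\theta_i$. Hence $\sup_t\|e_{i,r-1}\|<\theta_i$, and $u_i$ is bounded.

If $\tau$ were finite, the graph of the solution would have compact closure in $\mathcal D$, contrary to Step 1. Thus $\tau=\infty$, and a)–c) follow. ∎

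### 3.3. Funnels That Cannot Be Enforced

The obstruction is a wheel with a rim under compression and with spokes and an inner ring under tension. We first construct a deformation of small distortion that lengthens the rim while shortening the spokes and the inner ring. This is possible because the rim can be bent on many scales.

**Lemma 3.4.** *There are absolute constants $\delta_0\in(0,1/40]$ and $C_1>0$ such that, for every $\delta\in(0,\delta_0]$, there exist $\rho\in[1/\delta,e^{C_1/\delta}]$ and a smooth diffeomorphism $\Phi$ of $\mathbb R^2$ with $\Phi(0)=0$ and the following properties, where $e$ denotes a unit vector.*

a) *$1-3\delta\le\|\Phi(z)-\Phi(z')\|/\|z-z'\|\le1+3\delta$ for all $z\ne z'$.*

b) *$\nabla\Phi$ is Lipschitz with constant $\delta/100$.*

c) *$\|\nabla\Phi(z)e\|\le1-\frac32\delta$ if $e$ is radial at $z$, and for every $e$ if $\|z\|\le\rho/2$.*

d) *$\|\nabla\Phi(z)e\|\ge1+\frac32\delta$ if $\|z\|=\rho$ and $e\perp z$.*

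*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $A=\delta/L$, where $L\ge1$ is fixed at the end. All implied constants in this proof are absolute and independent of $L$. Define $\alpha$ and $\rho$ by
$$4^{-\alpha}=\frac{1+\cos A}{2},\qquad\rho^\alpha=e^{4\delta}.$$
Then $\alpha$ is comparable to $A^2$, so $\log\rho$ is comparable to $L^2/\delta$. In particular, $\rho\ge1/A$ for small $\delta$.

*Step 1:* We construct a flat von Koch curve. Start with $G_0(s)=s$. Suppose that $G_k:\mathbb R\to\mathbb C$ is affine on each interval of the grid $2\pi4^{-k}\mathbb Z$. On an interval with slope $g$, give $G_{k+1}$ the slopes
$$4^\alpha g,\qquad4^\alpha e^{\mathrm iA}g,\qquad4^\alpha e^{-\mathrm iA}g,\qquad4^\alpha g$$
on the four quarters. Their mean is $g$, so the endpoint values can be kept.

All slopes of $G_k$ have modulus $4^{k\alpha}$. The arguments of adjacent slopes differ by at most $2A$, because the outer quarters keep their direction. Also, $\|G_{k+1}-G_k\|_\infty=O(A4^{-k(1-\alpha)})$. Hence the limit $G$ exists, and $G(s)-s$ is $2\pi$-periodic and of size $O(A)$.

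Given $s\in\mathbb R$ and $\tau\in[1/\rho,2]$, let $k\ge0$ be the least index with $4^{-k}\le4\tau$. Let $g$ be a one-sided slope of $G_k$ at $s$. Since $4^{-k}\ge\tau/2$ and $\tau^{-\alpha}\le e^{4\delta}\le2$, we obtain
$$|g|=\tau^{-\alpha}(1+O(A^2)),\qquad|G(s+s')-G(s)-gs'|=O(A\tau)\quad\text{for }|s'|\le\tau. \tag{3.11}$$
For $\tau\ge1/4$ we have $g=1$.

*Step 2:* We extend the curve to a strip. Let $\psi\ge0$ be smooth, even, supported in $[-1,1]$ and of integral one. Put $G^\tau=G*\tau^{-1}\psi(\cdot/\tau)$. For $w=s+\mathrm iy$ with $|y|\le1$, define
$$F(w)=G^\tau(s)+\mathrm iy\,\tau^\alpha\,\partial_sG^\tau(s),\qquad\tau=\sqrt{y^2+\rho^{-2}}.$$

To estimate the derivatives of $F$ at a given point, split $G$ into the affine part and the remainder in (3.11). The convolution reproduces the affine part. A derivative of order $l$ in $(s,\tau)$ of the convolved remainder is $O(A\tau^{1-l})$. Furthermore,
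$$|\partial_y\tau|\le1,\qquad|\partial_y^2\tau|\le1/\tau,\qquad\partial_y(y\tau^\alpha)=\tau^\alpha(1+O(\alpha)),\qquad\partial_y^2(y\tau^\alpha)=O(\alpha/\tau).$$
It follows that
$$\partial_sF=g+O(A),\qquad\partial_yF=\mathrm ig/|g|+O(A),\qquad\nabla^2F=O(A/\tau). \tag{3.12}$$

We also have $G^\tau(s)-s=O(A)$, $\partial_sG^\tau-1=O(A/\tau)$ and $y(\tau^\alpha-1)=O(\alpha)$. Hence $F(w)-w=O(A)$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. Put $H(w)=w+\chi(y)(F(w)-w)$. Since $g=1$ for $|y|\ge1/4$, the map $H$ also satisfies (3.12). The difference $H(w)-w$ is $O(A)$ and is $2\pi$-periodic in $s$.

*Step 3:* We wrap the strip around the circle. Define
$$\Phi(\rho e^{\mathrm iw})=e^{-2\delta}\rho\,e^{\mathrm iH(w)},\qquad\Phi(0)=0.$$
Outside the annulus $e^{-1/2}\rho\le|z|\le e^{1/2}\rho$, and in particular for $|z|\le\rho/2$, we have $\Phi(z)=e^{-2\delta}z$.

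Inside the annulus, (3.12) shows that $\nabla\Phi$ maps the tangential and radial unit vectors to vectors of lengths
$$e^{-2\delta}|g|+O(A)\qquad\text{and}\qquad e^{-2\delta}+O(A),$$
whose inner product is $O(A)$. Here $1\le|g|\le e^{4\delta}+O(A)$, and $|g|=e^{4\delta}+O(A)$ on the circle $|z|=\rho$. Since $\tau\ge1/\rho$, the chain rule gives $\nabla^2\Phi=O(A+1/\rho)=O(A)$.

Now fix $L$ large and then $\delta_0$ small. This gives b)–d), and all singular values of $\nabla\Phi$ lie in $[1-3\delta,1+3\delta]$. Thus $\Phi$ is a proper local diffeomorphism of the plane, and hence a diffeomorphism. The derivative bounds for $\Phi$ and $\Phi^{-1}$ give a). ∎

**Theorem 3.5.** *For all $n\ge2$ and $K\ge1$ there are $R_0\ge R_1$, $\kappa_0\ge1$ and $C_0,\zeta_0>0$ with the following property. Let $p$ be any $K$-bulk formation, let $\mathcal E(t)\supseteq\mathcal E_{R_0}$ for all $t\ge0$, and let*
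$$\frac{C_0}{\log m}\le\zeta\le\zeta_0.$$
*Then there are bounds $\zeta_{\min,ij},\zeta_{\max,ij}\in[\zeta/\kappa_0,\zeta]$ and a nonempty open set $U$ of admissible initial positions such that, for every $\varphi$ that takes a value at most $1/2$, no continuous trajectory starting in $U$ satisfies (2.6).*

*Proof.* Put
$$\varrho_n=3n+2,\qquad C_2=4+10\varrho_nK,\qquad\kappa_0=4C_2,\qquad\delta=\zeta/(2C_2).$$
We use a large number $\lambda=\lambda(n)\ge320\varrho_n$, fixed in Step 4, and set $R_0=\max\{10\lambda,R_1\}$. For small $\zeta_0$, Lemma 3.4 provides $\rho\ge40$ and $\Phi$. We have $\log\rho\le(2C_1C_2/C_0)\log m$ and $\log m\ge C_0$. By (2.1), a sufficiently large $C_0$ therefore ensures $D\ge3\lambda\rho$.

*Step 1:* We construct a stressed wheel. Let $M=\lceil\rho\rceil$. In $\mathbb R^n=\mathbb C\times\mathbb R^{n-2}$, consider the nodes
$$c_{k,l}=\Big(\frac{\lambda\rho}{2}\big(1+\tfrac lM\big)e^{2\pi\mathrm ik/M},\,0\Big),\qquad k\in\mathbb Z/M\mathbb Z,\quad0\le l\le M.$$
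With $\mu=2-2\cos(2\pi/M)$, join consecutive nodes

- on the rim $l=M$ with stress $\omega=-1$,
- on the inner ring $l=0$ with stress $\omega=2$,
- on each spoke $k=\text{const}$ with stress $\omega=2M\mu$.

We denote nodes by $a,b$. At a ring node $c_a$, the differences to its two ring neighbors sum to $\mu c_a$. Spoke edges have length $\lambda\rho/(2M)$. Hence $\sum_b\omega_{ab}(c_a-c_b)=0$ at every node.

The wheel is connected, its nodes are at least $\lambda/4$ apart, and its edges have length at most $7\lambda$. Since $M\mu\le4\pi^2/M<1$, the sums $\Sigma_a=\sum_b\omega_{ab}$ are negative on the rim and positive elsewhere.

*Step 2:* We replace each node by a cluster of agents. Let $\Psi(z,z')=(\lambda\Phi(z/\lambda),z')$ and $y_i=\Psi^{-1}(p_i)$. Lemma 3.4 a) gives
$$1-3\delta\le\frac{d_{ij}}{\|y_i-y_j\|}\le1+3\delta. \tag{3.13}$$
Since $D\ge3\lambda\rho$, every point of $B(0,2\lambda\rho)$ is within distance $2$ of some $y_i$.

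For each node $a$, take a regular simplex with center $c_a$ and inradius $3$. Replace each vertex by a point $y_i$ within distance $2$. The convex hull of the chosen points still contains $B(c_a,1)$. We obtain a set $S_a$ of $n+1$ agents whose points $y_i$ are affinely independent and lie in $B(c_a,\varrho_n)$, and
$$c_a=\sum_{i\in S_a}\beta_iy_i,\qquad\beta_i>0,\qquad\sum_{i\in S_a}\beta_i=1.$$
The clusters $S_a$ are disjoint. Let $S$ be their union, and define
$$\bar x_i=c_a+(1-5\delta\operatorname{sgn}\Sigma_a)(y_i-c_a)\quad(i\in S_a),\qquad\bar x_i=y_i\quad(i\notin S).$$
Then $c_a=\sum_{i\in S_a}\beta_i\bar x_i$ and $\|\bar x_i-y_i\|\le5\delta\varrho_n$. Write $\ell_{ij}=\|\bar x_i-\bar x_j\|$. By (3.13) and $d_{ij}\ge1/K$,
$$|\ell_{ij}-d_{ij}|\le C_2\delta d_{ij}=\tfrac12\zeta d_{ij}\qquad\text{for all }ij\in\mathcal P. \tag{3.14}$$

*Step 3:* We transfer the stress to the agents. Put
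$$\hat\omega_{ij}=\begin{cases}\omega_{ab}\beta_i\beta_j,&i\in S_a,\ j\in S_b,\ ab\text{ an edge of the wheel},\\-\Sigma_a\beta_i\beta_j,&i,j\in S_a,\\0,&\text{otherwise.}\end{cases}$$
For $i\in S_a$,
$$\sum_j\hat\omega_{ij}(\bar x_i-\bar x_j)=\beta_i\Big(\sum_b\omega_{ab}(\bar x_i-c_b)-\Sigma_a(\bar x_i-c_a)\Big)=\beta_i\sum_b\omega_{ab}(c_a-c_b)=0.$$
Thus $\hat\omega$ is an equilibrium stress of $\bar x$. Its support $\mathcal T$ is the union, over all edges $ab$ of the wheel, of the complete graphs on $S_a\cup S_b$. By (3.13), $\mathcal T\subseteq\mathcal E_{R_0}$.

*Step 4:* We show that
$$\operatorname{sgn}(\hat\omega_{ij})(\ell_{ij}-d_{ij})\ge\tfrac12\delta d_{ij}\qquad\text{for all }ij\in\mathcal T. \tag{3.15}$$
For $i,j\in S_a$, this follows from (3.13) and $\ell_{ij}=(1+5\delta\operatorname{sgn}\hat\omega_{ij})\|y_i-y_j\|$.

Now let $i\in S_a$ and $j\in S_b$ with $a\ne b$. Let $e$ be the radial unit vector at $c_a$ if $ab$ is a spoke edge, and the tangential unit vector otherwise. Up to sign, the direction of $y_i-y_j$ differs from $e$ by $O(1/\lambda+1/\rho)$, with a constant depending only on $n$.

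The segment from $y_i$ to $y_j$ lies in $B(c_a,8\lambda)$. On this ball, $\nabla\Psi$ is within $8\delta/100$ of $T:=\nabla\Psi(c_a)$, by Lemma 3.4 b). Since $T^\top T=I_n+O(\delta)$, changing a unit vector by $\epsilon$ changes the length of its image under $T$ by $O(\delta\epsilon)$. Therefore
$$\left|\frac{d_{ij}}{\|y_i-y_j\|}-\|Te\|\right|\le\frac{8\delta}{100}+O\Big(\frac\delta\lambda+\frac\delta\rho\Big)\le\frac\delta2,$$
provided $\lambda$ is large and $\zeta_0$ is small.

By Lemma 3.4 c) and d), the ratio $d_{ij}/\|y_i-y_j\|$ is at least $1+\delta$ for rim edges and at most $1-\delta$ for all other edges. Finally,
$$\big|\ell_{ij}-\|y_i-y_j\|\big|\le10\delta\varrho_n\le\tfrac14\delta\|y_i-y_j\|.$$
This proves (3.15).

*Step 5:* We show that every small change of shape increases some error. Let $h(x)$ be the Euclidean distance from $(x_i)_{i\in S}$ to the set of congruent copies of $(\bar x_i)_{i\in S}$. We claim that there are $\gamma,h_0>0$, which may depend on the formation, such that
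$$\max_{ij\in\mathcal T}\operatorname{sgn}(\hat\omega_{ij})\big(\|x_i-x_j\|-\ell_{ij}\big)\ge\gamma h(x)\qquad\text{whenever }h(x)\le h_0. \tag{3.16}$$

Suppose that a field $v$ on $S$ satisfies $\hat\omega_{ij}\langle\bar x_i-\bar x_j,v_i-v_j\rangle\le0$ on $\mathcal T$. By Step 3 these terms sum to zero, so they all vanish. Hence $v$ is trivial on $S_a\cup S_b$ for each edge $ab$. Each cluster spans $\mathbb R^n$ and the wheel is connected, so $v$ is trivial on $S$.

By compactness, there is thus $\gamma>0$ such that every $v$ orthogonal to the trivial fields satisfies
$$\max_{ij\in\mathcal T}\operatorname{sgn}(\hat\omega_{ij})\langle\bar x_i-\bar x_j,v_i-v_j\rangle/\ell_{ij}\ge2\gamma\|v\|.$$
After applying an isometry to $x$, we can write $x=\bar x+v$ on $S$, with such a $v$ and $\|v\|=h(x)$. A first-order expansion of the distances gives (3.16).

*Step 6:* We choose the funnels. Put
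$$\epsilon_0=\min_{ij\in\mathcal T}|\ell_{ij}-d_{ij}|,\qquad h_1=\min\{h_0,\epsilon_0/8\},\qquad\varsigma=\min\{\gamma h_1,\epsilon_0/2\}.$$
For $ij\in\mathcal T$, assign the value $(|\ell_{ij}-d_{ij}|+\varsigma)/d_{ij}$ to $\zeta_{\max,ij}$ if $\hat\omega_{ij}>0$, and to $\zeta_{\min,ij}$ if $\hat\omega_{ij}<0$. Set all other bounds equal to $\zeta$. By (3.14) and (3.15), all bounds lie in $[\zeta/\kappa_0,\zeta]$, and $\bar x$ is admissible.

Let $U$ be the set of admissible initial positions with $h<h_1$. It is open, and it contains the translate of $\bar x$ that matches the leader's initial position.

Suppose that a continuous trajectory starts in $U$ and satisfies (2.6). It cannot reach $h=h_1$, since (3.16) and $\varphi\le1$ would then violate (2.4) on an edge of $\mathcal T$. Hence, for all $t\ge0$ and $ij\in\mathcal T$,
$$\operatorname{sgn}(\hat\omega_{ij})\big(\|x_i(t)-x_j(t)\|-d_{ij}\big)\ge|\ell_{ij}-d_{ij}|-2h_1\ge\tfrac12\big(|\ell_{ij}-d_{ij}|+\varsigma\big).$$
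This violates (2.4) at any time with $\varphi(t)\le1/2$. ∎

### 3.4. The Critical Width

Fix a formation, a graph and a ratio $\kappa$. Call a width $\zeta$ *feasible* if every specification of width $\zeta$ and ratio $\kappa$ can be met by a continuous motion from every admissible initial position.

**Corollary 3.6.** *Let $n\ge2$, $K\ge1$ and $\kappa\ge\kappa_0$. For every $K$-bulk formation and every fixed graph $\mathcal E\supseteq\mathcal E_{R_0}$,*

a) *every width $\zeta\le c_*/\log m$ is feasible, and the motion is generated by the controller (3.7) with sufficiently large $\theta_i$,*

b) *no width $\zeta\in[C_0/\log m,\zeta_0]$ is feasible.*

*Proof.* The graph contains $\mathcal E_{R_1}$. It is therefore $\kappa$-locally rigid, and for $\zeta\le c_*/\log m$ every admissible position is locally unfolded. Apply Theorems 3.3 and 3.5. ∎

In this setting, for large $m$, the distributed model-free law is optimal among all controllers up to a constant factor in the width.

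**Remark 3.7.** The positions in $U$ lie very close to the funnel boundary. Theorem 3.5 concerns the usual requirement of funnel control, also made in [16], that every initial position inside the funnels be allowed. It makes no claim when the initial errors are restricted to a fixed fraction of the funnel width.

## 4. Examples

The constants have not been optimized, and the construction in Theorem 3.5 requires very large teams. We therefore illustrate the hypotheses analytically.

**Example 4.1 (Triangulated formations).** Suppose that the points $p_i$ are the vertices of a triangulation of $\Omega$ whose simplices have diameter at most $K$ and inradius at least $1/K$. Then its edge set $\mathcal E$ is $\kappa$-locally rigid for some $\kappa=\kappa(n,K)$.

Indeed, let $x$ be locally unfolded, with $\kappa$ large. As in Step 1 of Lemma 3.1, on each simplex $x$ is within $C\varepsilon_{\mathcal E}(x)$ of an isometric image of $p$. For two simplices with a common facet, the two isometries agree up to $C\varepsilon_{\mathcal E}(x)$, possibly after a reflection in that facet. A reflection would change the distance of the opposite vertices by a fixed amount, which $\varepsilon_{\rm loc}(x)\le1/\kappa$ excludes. By convexity and a volume count, any pair in $\mathcal E_{R_1}$ is joined by a chain of at most $C$ simplices in which consecutive ones share a facet. Hence $\varepsilon_{\rm loc}(x)\le C\varepsilon_{\mathcal E}(x)$.

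Theorem 3.3 thus covers, for instance, hexagonal patches of the triangular lattice with nearest-neighbor links. It also covers repeated changes between such triangulations, if the new edges are established before the old ones are removed.

**Example 4.2 (Square and cubic grids).** Let $n\in\{2,3\}$, let $D\ge4$ be an integer, and let $p$ enumerate $\mathbb Z^n\cap[-D,D]^n$. This is a $2$-bulk formation with $m+1=(2D+1)^n$. For $\kappa\ge\kappa_0$ and large $D$, Corollary 3.6 shows that feasibility is lost at a width of order $1/\log D$. The constants are the same for all sensing ranges from $R_0$ up to the complete graph.

## 5. Conclusion

We determined the order of the admissible funnel width for bulk formations with comparable edge tolerances and a sufficiently large sensing range. Below $c/\log m$, a distributed model-free controller achieves prescribed performance and collision avoidance for all pairs, also on sparser locally rigid graphs and under scheduled changes of topology. At $C/\log m$, every large formation of this class has admissible initial positions that some specification traps. Whether such traps exist for identical widths on all edges, or for the nearest-neighbor triangular lattice, remains open. Second-order rigidity of tensegrities [5] may be useful there. The dependence of the required inputs on the team size is another subject for further work.
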